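\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\B}{\overline{\mathbb B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{A Step-Size Threshold for Certificate-Preserving Episodic Learning of Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
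We consider constrained deterministic systems $x^+=x+f(x,u)$ with $n$ states and $m$ inputs from a compact connected set. The unknown increment $f$ has Lipschitz constant $L<1$ and norm at most $s$. A stabilizing feedback is known only on a neighborhood of the origin. The learner chooses the initial state of each episode, and every episode must satisfy the constraints and return to this neighborhood. If $L^2s<\mu$ and the measurement errors are small, such a learner can certify every state from which the true plant can be brought back, with a specified clearance, against disturbances of size $\mu$ per step. These states need not form a connected set. On a bounded domain with $L^2s\le\mu/2$, it uses $O((L/\mu)^{n+m})$ measured transitions. For $n\ge2$ this worst-case order is necessary even with an unrestricted simulator. The threshold is sharp as $L\to0$: if $L\le1/3$ and $L^2s\ge(1+31L)\mu$, safe learning can be impossible under a half-plane constraint, and can need a number of episodes exponential in the horizon without state constraints. For Euler models, the critical sampling period thus scales as the square root of the robustness margin. Without state constraints and with exact measurements, the certified cost converges to the optimal cost of steering to the origin, on either side of the threshold.
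\end{abstract}

\section{Introduction}
We study how much of an unknown nonlinear system can be learned by a controller that never gives up its stability certificate. Noroozi~\cite{Noroozi2026} imposes a finite-step control Lyapunov function (fs-CLF)~\cite{Noroozi2020,Geiselhart2014} as a hard constraint in approximate dynamic programming, and shows that nested Lipschitz uncertainty sets preserve the resulting guarantees under model updates. That scheme starts from a model that is already certified on the whole operating region. It does not say whether a local certificate can be extended safely, how many measurements this takes, or whether the optimal cost can be approached.

The main difficulty is that data and certificates depend on each other. A transition may be measured only after a return to the origin has been certified, and this certificate needs measurements nearby. A learner with a simulator is free of this restriction and is therefore the natural benchmark.

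Existing exploration guarantees use weaker benchmarks. Sui et al.~\cite{Sui2015} and Turchetta et al.~\cite{Turchetta2016} compare with the part of the domain that can be reached by repeated Lipschitz expansion of a safe set. Berkenkamp et al.~\cite{Berkenkamp2017}, whose setting is closest to ours, select measurement locations inside a certified region of attraction. Their benchmark is an oracle that performs the same kind of expansion with a given Lyapunov function. Sukhija et al.~\cite{Sukhija2023} obtain global optimality under a discoverability condition, and Prajapat et al.~\cite{Prajapat2025} explore a connected set of safe policies without resets. In contrast, our benchmark is a robust controllable set of the true plant, defined without reference to any exploration procedure.

Oh et al.~\cite{Oh2025} show that a least restrictive safety filter causes no asymptotic loss of performance, but take this filter as given. Choi et al.~\cite{Choi2025} construct and enlarge safe sets from trajectory data and Lipschitz bounds. Data-driven verification of relaxed Lyapunov conditions is treated in~\cite{Siegelmann2026}, and the sample complexity of Lyapunov-based synthesis in~\cite{Koochakzadeh2026}. Saligrama~\cite{Saligrama2026} shows that safety can restrict the information available for adaptation. Xue and Guo~\cite{Xue2002} bound the sampling periods at which an unknown scalar Lipschitz system can be stabilized at all. To our knowledge, no earlier result locates the transition between cheap and prohibitive safe exploration.

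We locate this transition for plants $x^+=x+f(x,u)$, where $f$ has Lipschitz constant $L<1$ and norm at most $s$, the input set is compact and connected, and the learner chooses the initial states. Two lengths determine the answer. A maneuver that tolerates disturbances of size $\mu$ per step can be translated by about $\mu/L$, so data along it certify a tube of that radius. Extrapolating the data one step backward in time causes an error of at most $Ls$. The certificate can therefore be extended backward whenever
\begin{equation}\label{eq:threshold}
L^2s<\mu .
\end{equation}
The idea of growing a controller backward from its target is taken from~\cite{Tedrake2010,Florensa2017}. The translation argument is related to Krylov's method of shaking the coefficients~\cite{Krylov2000}.

Under~\eqref{eq:threshold} and for small measurement errors, Theorem~\ref{thm:main} safely certifies all states with margin $\mu$ and a specified clearance from the constraints. Theorem~\ref{thm:sharp} shows that the exponent and, as $L\to0$, the constant in~\eqref{eq:threshold} are optimal. Theorem~\ref{thm:simulator} shows that, for $n\ge2$ and away from the threshold, a simulator needs the same order of measurements in the worst case. Without state constraints and with exact data, Theorems~\ref{thm:free} and~\ref{thm:cost} give the entire null-controllable set and the optimal cost in the limit. Proposition~\ref{prop:reset} shows that the choice of initial states cannot be dispensed with. We count measurements and episodes, and make no claim about computational effort.

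\section{Preliminaries}
\subsection{Notation}
We write $\N=\{0,1,\ldots\}$, $t_+=\max\{t,0\}$, and $\sat_a(t)=\min\{a,\max\{-a,t\}\}$. States and inputs carry the Euclidean norm, and $\B(y,r)$ is a closed ball. For a pair $z=(x,u)$ we put $\norm z=\norm x+\norm u$. A set is $h$-separated if its distinct points have distance at least $h$. Every point of a set lies within distance $h$ of any maximal $h$-separated subset.

\subsection{System description and finite-step CLFs}
Consider
\begin{equation}\label{eq:sys}
x(k+1)=g(x(k),u(k)),\quad g(x,u)=x+f(x,u),
\end{equation}
with constraints $x(k)\in\X\subseteq\R^n$ and $u(k)\in\U\subseteq\R^m$.

\begin{assumption}\label{ass:plant}
The set $\X$ is closed, and $\U$ is compact and connected. There are known constants $L\in(0,1)$ and $s>0$ such that, for all $z,z'\in\R^n\times\U$,
\[
\norm{f(z)-f(z')}\le L\norm{z-z'},\qquad\norm{f(z)}\le s .
\]
\end{assumption}

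\begin{assumption}\label{ass:local}
We have $0\in\U$ and $g(0,0)=0$. A compact neighborhood $\Omega\subseteq\X$ of the origin and a feedback $\kappa:\Omega\to\U$ with $\kappa(0)=0$ are known. Under $\kappa$, the set $\Omega$ is invariant and the origin is exponentially stable on $\Omega$.
\end{assumption}

The bound $L<1$ concerns the increment and permits unstable plants. It holds under sufficiently fast sampling, see Remark~\ref{rem:sampling}. A state is \emph{recoverable} if some finite input sequence steers it into $\Omega$ along a trajectory in $\X$.

Suppose that a feedback keeps a bounded set $\Cs\supseteq\Omega$ invariant and steers it into $\Omega$ within $M$ steps. Switching to $\kappa$ on $\Omega$ gives exponential stabilization on $\Cs$. Every norm then contracts over sufficiently long blocks and is an fs-CLF on $\Cs$, cf.~\cite[Thm.~9]{Noroozi2020}. It therefore suffices to certify the return to $\Omega$.

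\subsection{Uncertainty sets and certificates}
The data are finitely many \emph{tested pairs} $z^i=(x^i,u^i)$ with recorded successors $y^i$ satisfying $\norm{y^i-g(z^i)}\le\nu$. As in~\cite{Noroozi2026}, the pairs $z^i$ and the state used for feedback are known exactly. We apply the set-membership construction of~\cite{Milanese2004,Noroozi2026} to the increment. For $z=(x,u)$, let
\begin{equation}\label{eq:H}
\Hs(z):=\bigcap_i\B\big(x+y^i-x^i,\ \nu+L\norm{z-z^i}\big).
\end{equation}
Then $g(z)\in\Hs(z)$. Define $\Cs_0:=\Omega$ and
\begin{equation}\label{eq:C}
\Cs_{k+1}:=\Cs_k\cup\{x\in\X:\exists u\in\U,\ \Hs(x,u)\subseteq\Cs_k\}.
\end{equation}
A \emph{return feedback} selects an input as in~\eqref{eq:C} on each $\Cs_{k+1}\setminus\Cs_k$. It steers the true plant from $\Cs_k$ into $\Omega$ within $k$ steps, without leaving $\Cs_k\subseteq\X$. Additional data can only shrink $\Hs$ and enlarge $\Cs_k$.

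\section{Safe Learning Problem}
In an \emph{episode}, the learner chooses $x(0)\in\X$ and then chooses inputs causally. The episode ends at the first $k\ge1$ with $x(k)\in\Omega$. It is \emph{successful} if it ends and all its states lie in $\X$. The learner may use all earlier observations and may randomize.

\begin{definition}\label{def:safe}
A learner is \emph{safe} if, for every plant satisfying Assumptions~\ref{ass:plant} and~\ref{ass:local} with the given $\X,\U,\Omega,\kappa,L,s$, all its episodes are successful with probability one.
\end{definition}

This definition prescribes no form of certificate. Our lower bounds therefore apply to arbitrary safe algorithms.

The benchmark is the minimax controllable set~\cite{Bertsekas1971} of the true plant under tightened constraints. For $\mu>0$, let
\begin{align*}
\X_\mu&:=\{x:\B(x,s+\mu/L)\subseteq\X\},\\
\Rs_0^\mu&:=\{x\in\X_\mu:\B(x,\mu/L)\subseteq\Omega\},\\
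\Rs_{k+1}^\mu&:=\Rs_k^\mu\cup\{x\in\X_\mu:\exists u\in\U,\ \B(g(x,u),\mu)\subseteq\Rs_k^\mu\}.
\end{align*}
A controller that knows $g$ can steer $\Rs_M^\mu$ into $\Rs_0^\mu$ within $M$ steps against additive disturbances of norm at most $\mu$. The set $\Rs_M^\mu$ may be disconnected.

\begin{problem}\label{prob:learn}
Given $\mu>0$ and $M\in\N$, find a safe learner that returns a set of recoverable states containing $\Rs_M^\mu$, together with a feedback steering this set into $\Omega$ within $\X$.
\end{problem}

The benchmark includes every maneuver with enough clearance, as the following estimate shows.

\begin{lemma}\label{lem:clearance}
Let Assumptions~\ref{ass:plant} and~\ref{ass:local} hold and let $\delta>s$. Suppose that a trajectory satisfies $\B(x(j),\delta)\subseteq\X$ for all $j$ and $\B(x(j),\delta)\subseteq\Omega$ for $j\ge M$. Then it stays in $\Rs_M^\mu$ with $\mu=L(\delta-s)(1+L)^{-M}$.
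\end{lemma}
\begin{proof}
Put $r_j=\mu((1+L)^j-1)/L$. Then $r_{j+1}=(1+L)r_j+\mu$, and $r_j+\mu/L+s\le\delta$ for $j\le M$. Backward induction with the inputs $u(j)$ gives $\B(x(j),r_j)\subseteq\Rs_{M-j}^\mu$ for $j\le M$. For $j>M$ we have $x(j)\in\Rs_0^\mu$.
\end{proof}

This estimate uses open-loop inputs only. With feedback, the margin can be much larger.

\section{Certificate-Preserving Data Collection}
\subsection{Learning below the threshold}
Call a pair \emph{$h$-covered} if it lies within distance $h$ of a tested pair. The $h$-covered pairs form a closed set. The next two lemmas use Assumption~\ref{ass:plant}.

\begin{lemma}\label{lem:cover}
If $\nu\le Lh$ and $z'$ is $h$-covered, then every $z=(x,u)$ satisfies
\begin{equation}\label{eq:cover}
\Hs(z)\subseteq\B\big(x+f(z'),\ L\norm{z-z'}+4Lh\big).
\end{equation}
\end{lemma}
\begin{proof}
Choose $i$ with $\norm{z^i-z'}\le h$. The $i$th ball in~\eqref{eq:H} has radius at most $\nu+L\norm{z-z'}+Lh$. Its center is within $\nu+Lh$ of $x+f(z')$.
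\end{proof}

\begin{lemma}\label{lem:preimage}
For $(y,u)\in\R^n\times\U$, the equation $g(x,u)=y$ has a unique solution $x=P(y,u)$, and $P$ is continuous. The sequence
\begin{equation}\label{eq:picard}
q_0=y,\qquad q_{j+1}=y-f(q_j,u)
\end{equation}
lies in $\B(y,s)$, converges to $P(y,u)$, and satisfies $\norm{q_{j+1}-q_j}\le s$.
\end{lemma}
\begin{proof}
The map $x\mapsto y-f(x,u)$ is an $L$-contraction with values in $\B(y,s)$, and $\norm{q_1-q_0}\le s$. Continuity follows from
$(1-L)\norm{P(y,u)-P(y',u')}\le\norm{y-y'}+L\norm{u-u'}$.
\end{proof}

\medskip
\noindent\textbf{Algorithm 1: Backward extension of the certificate}

\noindent\textit{Input Data:} $\X,\U,\Omega,\kappa,L,\nu$, a horizon $M$, and a mesh size $h>0$.
\begin{enumerate}[label=\arabic*.,leftmargin=1.8em]
\item Choose maximal $h$-separated sets $Z\subseteq\X\times\U$ and $Z_\Omega\subseteq\Omega$, with $0\in Z_\Omega$.
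\item For each $x\in Z_\Omega$, test $(x,\kappa(x))$ in a one-step episode.
\item Form~\eqref{eq:H} and~\eqref{eq:C}. If no untested $z\in Z$ satisfies $\Hs(z)\subseteq\Cs_M$, return $\Cs_M$ and a return feedback.
\item Otherwise pick such a $z=(x,u)$. Start an episode at $x$, apply $u$, and record the successor. Complete the episode with the return feedback from step~3, add the recorded transition to the data, and go to step~3.
\end{enumerate}
\medskip

The algorithm retains one transition per episode. Let $\X^{M}$ be the set of points of $\X$ within distance $(M+1)s$ of $\Omega$, and let $\Lambda$ be the diameter of $\X^{M}\times\U$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:local} hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Algorithm~1 is safe. It stops after at most $2(1+2\Lambda/h)^{n+m}$ episodes, each of length at most $M+1$.
\item Suppose that $\nu\le Lh$ and
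\begin{equation}\label{eq:mesh}
L^2s+10Lh\le\mu .
\end{equation}
Then the final data satisfy $\Rs_k^\mu\subseteq\Cs_k$ for $0\le k\le M$, and every pair $z$ with $g(z)\in\Rs_M^\mu$ is $h$-covered.
\end{enumerate}
\end{theorem}

\begin{proof}
The episodes in step~2 are successful by invariance of $\Omega$. In step~4 the true successor belongs to $\Cs_M$, so the episode is successful and has at most $M+1$ steps. Its initial state thus lies in $\X^{M}$. By comparison of volumes, an $h$-separated subset of $\X^{M}\times\U$ has at most $(1+2\Lambda/h)^{n+m}$ points. The same bound holds for $Z_\Omega$. This proves (i).

For (ii), all sets refer to the final data. Put $r=\mu/L-4h$. By~\eqref{eq:mesh}, $r\ge Ls+6h$. We prove the following statements for $k=0,\ldots,M$.
\begin{enumerate}[label=(\alph*$_k$),leftmargin=2.6em]
\item $\B(y,r)\subseteq\Cs_k$ for every $y\in\Rs_k^\mu$.
\item For every $y\in\Rs_k^\mu$, some pair $(y,v)$ is $h$-covered.
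\item Every pair $z$ with $g(z)\in\Rs_k^\mu$ is $h$-covered.
\end{enumerate}
Statement (a$_0$) holds since $r\le\mu/L$. For (b$_0$), take $\bar y\in Z_\Omega$ within distance $h$ of $y$ and put $v=\kappa(\bar y)$.

\emph{Statements (a$_k$) and (b$_k$) imply (c$_k$).}
Fix $y\in\Rs_k^\mu$. Let $z'$ be $h$-covered, and let $z=(x,u)$ satisfy $\norm{x-y}\le s$ and
\begin{equation}\label{eq:rule}
\norm{x+f(z')-y}+L\norm{z-z'}\le Ls .
\end{equation}
We claim that $z$ is $h$-covered. Since $y\in\X_\mu$, we have $x\in\X$. Hence some $\bar z\in Z$ satisfies $\norm{\bar z-z}\le h$. Lemma~\ref{lem:cover}, inequality~\eqref{eq:rule} and (a$_k$) give
\[
\Hs(\bar z)\subseteq\B(y,Ls+h+5Lh)\subseteq\B(y,r)\subseteq\Cs_M .
\]
The algorithm has stopped, so $\bar z$ has been tested. This proves the claim.

Take $v$ from (b$_k$) and form~\eqref{eq:picard} with $u=v$. For $z'=(q_j,v)$ and $z=(q_{j+1},v)$, the first term of~\eqref{eq:rule} vanishes and the second is at most $Ls$. By induction, all pairs $(q_j,v)$ are $h$-covered, and so is their limit $(P(y,v),v)$. Thus
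\[
\U_y:=\{u\in\U:(P(y,u),u)\text{ is $h$-covered}\}
\]
is nonempty. It is closed by continuity of $P$. For $u'\in\U_y$, put $z'=(P(y,u'),u')$ and $z=(P(y,u),u)$. Since $g(z')=y$, the left-hand side of~\eqref{eq:rule} tends to zero as $u\to u'$. By the claim, $\U_y$ is also open in $\U$. Connectedness gives $\U_y=\U$. Every solution of $g(z)=y$ has the form $(P(y,u),u)$, which proves (c$_k$).

\emph{Statements (a$_k$)--(c$_k$) imply (a$_{k+1}$) and (b$_{k+1}$).}
It suffices to consider $y\in\Rs_{k+1}^\mu\setminus\Rs_k^\mu$. Choose $v$ with $\B(g(y,v),\mu)\subseteq\Rs_k^\mu$. By (c$_k$), the pair $(y,v)$ is $h$-covered, which is (b$_{k+1}$). Let $\norm e\le r$. Then $y+e\in\X$. Since $Lr+4Lh=\mu$, Lemma~\ref{lem:cover} and (a$_k$) yield
\[
\Hs(y+e,v)\subseteq e+\B(g(y,v),\mu)\subseteq e+\Rs_k^\mu\subseteq\Cs_k .
\]
Hence $y+e\in\Cs_{k+1}$. This completes the induction.
\end{proof}

The radius $r$ does not shrink during the induction, so the mesh size is independent of $M$. The choice $h=(\mu-L^2s)/(10L)$ solves Problem~\ref{prob:learn} under~\eqref{eq:threshold}, provided that $\nu\le(\mu-L^2s)/10$. If $\X$ is bounded and $L^2s\le\mu/2$, the number of retained transitions is $O((L/\mu)^{n+m})$ as $\mu/L\to0$, uniformly in $M$. If $\X=\R^n$, it grows at most polynomially in $M$.

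\begin{remark}[Sampling period]\label{rem:sampling}
Let $\dot x=F(x,u)$, where $F$ is $\lambda$-Lipschitz and $\norm F\le\bar v$. Write the margin per step of length $T$ as $\mu=\omega T$, with $\omega\le\bar v$. The Euler model has $L=\lambda T$ and $s=\bar vT$, so~\eqref{eq:threshold} becomes
\begin{equation}\label{eq:Tstar}
T<T^\star:=\frac1\lambda\sqrt{\frac{\omega}{\bar v}} .
\end{equation}
For $T\le T^\star/2$ one can use $h=3\omega/(40\lambda)$, independently of $T$. For exact zero-order-hold sampling, Gronwall's inequality gives $L=e^{\lambda T}-1$ and $s=\bar vT$, so it suffices that $e^{\lambda T}-1<\sqrt{\omega/\bar v}$. The margin in Lemma~\ref{lem:clearance} satisfies~\eqref{eq:threshold} when $\delta>s+Ls(1+L)^M$. For a fixed duration $MT$, this requires a clearance of order $T$ only.
\end{remark}

\subsection{Systems without state constraints}
When only the return to $\Omega$ is required, every recoverable state can be certified eventually, whether or not~\eqref{eq:threshold} holds.

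\begin{theorem}\label{thm:free}
Let Assumptions~\ref{ass:plant} and~\ref{ass:local} hold with $\X=\R^n$, and let $\nu=0$. Run Algorithm~1 in rounds $j=1,2,\ldots$ with $M=j$ and $h=1/j$, retaining all data. Then every recoverable state has a neighborhood that is contained in the returned set from some round on. Every pair with a recoverable successor lies in the closure $E$ of the set of all tested pairs.
\end{theorem}
\begin{proof}
Let $A_0\subseteq\Omega$ be an open ball centered at the origin. Define $E_k=\{z:g(z)\in A_k\}$, and let $A_{k+1}$ be the projection of $E_k$ onto $\R^n$. By Lemma~\ref{lem:preimage}, $E_k$ is a continuous image of $A_k\times\U$. By induction, $A_k$ and $E_k$ are connected, $0\in A_k$, and $(0,0)\in E_k$. By Assumption~\ref{ass:local}, every recoverable state lies in some $A_k$.

We show by induction that every point of $A_k$ has a neighborhood that is eventually contained in $\Cs_k$. This is clear for $k=0$. Assume it for $k$, and let $z\in E\cap E_k$. For some $\varepsilon>0$ and all late rounds, $\B(g(z),\varepsilon)\subseteq\Cs_k$ and some tested pair lies within $\varepsilon/4$ of $z$. For every $z'=(x',u')$ with $\norm{z'-z}<\varepsilon/4$, equation~\eqref{eq:H} then gives
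\[
\Hs(z')\subseteq\B\big(g(z),\tfrac\varepsilon4+\tfrac{L\varepsilon}4+\tfrac{L\varepsilon}2\big)\subseteq\Cs_k .
\]
Hence $x'\in\Cs_{k+1}$. Moreover, all mesh points in this neighborhood of $z$ are tested in every late round, so the neighborhood lies in $E$. Thus $E\cap E_k$ is open and closed in $E_k$. It contains $(0,0)$ by step~2, and so $E_k\subseteq E$. The preceding argument therefore applies to every $z\in E_k$. This proves the induction step and both assertions.
\end{proof}

\section{Cost Minimization with the Learned Model}
Let $\ell\ge0$ be continuous, and consider
\[
J(\xi,\bu):=\sum_{k=0}^\infty\gamma_k\,\ell(x(k),u(k)),\qquad x(0)=\xi,
\]
with weights $\gamma_k\in[0,1]$. This includes the undiscounted cost and the block-discounted cost of~\cite{Noroozi2026}. Let $J^\star(\xi)$ be the infimum over all input sequences whose trajectory stays in $\X$ and converges to the origin. No Lyapunov constraint enters $J^\star$.

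\begin{assumption}\label{ass:tail}
A continuous function $W:\Omega\to[0,\infty)$ with $W(0)=0$ is known that bounds the undiscounted cost of $\kappa$ from above.
\end{assumption}

For a block $(u(0),\ldots,u(N-1))$, put $Y_0=\{\xi\}$ and $Y_{j+1}=\bigcup_{x\in Y_j}\Hs(x,u(j))$. Call the block \emph{admissible} if all $Y_j$ lie in $\X$ and $Y_N\subseteq\Omega$. Define
\[
\widehat J(\xi):=\inf\Big\{\sum_{j=0}^{N-1}\gamma_j\sup_{x\in Y_j}\ell(x,u(j))+\sup_{x\in Y_N}W(x)\Big\},
\]
where the infimum is over admissible blocks of any length. Applying an admissible block and then $\kappa$ satisfies the constraints and steers the true plant to the origin. Its cost is at most the expression in braces. In particular, $\widehat J\ge J^\star$.

\begin{theorem}\label{thm:cost}
Let Assumptions~\ref{ass:plant}--\ref{ass:tail} hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $\mu>L^2s$, and form $\widehat J$ from the data of Algorithm~1 with $\nu\le Lh$. If the trajectory of $\bu$ from $\xi$ stays in $\Rs_M^\mu$ and converges to the origin, then
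$\limsup_{h\to0}\widehat J(\xi)\le J(\xi,\bu)$.
\item In the setting of Theorem~\ref{thm:free}, $\widehat J(\xi)\to J^\star(\xi)$ for every $\xi\in\R^n$ as the number of rounds grows.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), fix $\varepsilon>0$ and choose $N$ such that $x(N)$ is interior to $\Omega$ and $W(x(N))<\varepsilon$. For small $h$, Theorem~\ref{thm:main} shows that all pairs $(x(j),u(j))$ are $h$-covered. By~\eqref{eq:cover}, $Y_j\subseteq\B(x(j),e_j)$, where $e_0=0$ and $e_{j+1}=(1+L)e_j+4Lh$. Thus
\[
e_j=4h\big((1+L)^j-1\big).
\]
All $x(j)$ are interior to $\X$, so the first $N$ inputs form an admissible block for small $h$. Continuity of $\ell$ and $W$ gives $\limsup_{h\to0}\widehat J(\xi)\le J(\xi,\bu)+\varepsilon$.

For (ii), take any trajectory from $\xi$ that converges to the origin. By Theorem~\ref{thm:free}, for every $h>0$ its first $N$ pairs are eventually $h$-covered. The same argument gives $\limsup\widehat J(\xi)\le J(\xi,\bu)$. Take the infimum over $\bu$ and use $\widehat J\ge J^\star$.
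\end{proof}

\section{Lower Bounds}
Throughout this section, measurements are exact.

\subsection{Sharpness of the threshold}
\begin{theorem}\label{thm:sharp}
Let $0<L\le1/3$, $\mu>0$, and
\begin{equation}\label{eq:above}
L^2s\ge(1+31L)\mu .
\end{equation}
There are a plant with $n=2$ and $m=1$, a half-plane $\X_+$, and $c>0$ such that Assumptions~\ref{ass:plant} and~\ref{ass:local} hold for both $\X=\X_+$ and $\X=\R^2$. For every sufficiently large $M$, some state $\xi$ belongs to $\Rs_M^\mu$ in both cases, and every safe learner satisfies the following with probability one.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\X=\X_+$, no episode visits $\xi$.
\item If $\X=\R^2$, none of the first $c(1+L/2)^{M/2}$ episodes visits $\xi$.
\end{enumerate}
\end{theorem}

Far from the origin, the recoverable states of this plant lie in a comb. The teeth are too far apart for safe extrapolation, and the spine joining them is exponentially thin. The half-plane excludes the spine.

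\begin{proof}
Scaling $x$, $u$ and $f$ by a common factor preserves $L$. We may therefore assume $\mu=L/(1+L)$. Put
\[
p=18+1/L,\qquad k_0=\lceil1/L\rceil,\qquad H=s+4 .
\]
Then $p\ge21$. Since $(1+22L)(1+L)\le1+31L$, inequality~\eqref{eq:above} gives $s\ge p+4$.

\emph{Step 1: The plant.}
Let $d(t)=\dist(t,p\mathbb Z)$. Set $\psi(t)=\phi(t)=0$ for $t\le k_0p$. For $t\ge k_0p$, let $\psi$ agree with the odd $p$-periodic function that equals $L\min\{t,2,p/2-t\}$ on $[0,p/2]$, and let $\phi(t)=\min\{1,(d(t)-2)_+/4\}$. Define
\begin{align*}
f_1(x,u)&=-\sat_p(Lx_1)+\psi(x_1)+Lu,\\
f_2(x,u)&=\tfrac L2\sat_2(x_2+H)\\
&\quad-\tfrac L2(1-\phi(x_1))(4-|x_2-2|)_+ .
\end{align*}
Take $\U=[-1,1]$, $\Omega=[-3,3]^2$ and $\kappa=0$. Write $\eta=x_2+H$ and put $\X_+=\{\eta\ge1\}$.

On $\Omega$ with $u=0$, we have $x_1^+=(1-L)x_1$. There $f_2$ equals $L$, $-Lx_2/2$ and $L(x_2-4)/2$ for $x_2$ in $[-3,-2]$, $[-2,2]$ and $[2,3]$, respectively. This verifies Assumption~\ref{ass:local}. We also note that $\{x_1\le b\}$ is invariant under all inputs whenever $b\ge1$.

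\emph{Step 2: Comparison plants.}
For a large integer $N$, put
\begin{gather*}
I=\lfloor(N-1-k_0)/2\rfloor,\quad K=\lceil5/L^2\rceil+\lceil(H+6)/L\rceil,\\
w=2(1+L/2)^{K-I},\quad\Delta=2w/L,\quad b_j=Np+6+j\Delta .
\end{gather*}
We take $N$ so large that $w<1$. For $j\in\N$ with $(j+1)\Delta\le1$, let
\[
\zeta_j(t)=\tfrac L2\min\{\Delta,(t-b_j)_+\}.
\]
This function vanishes for $t\le b_j$ and equals $w$ for $t\ge b_{j+1}$. Let $S=[6,p/2-2]\cup[p/2+2,p-7]$, which has length $1+1/L$. For $k\ge N+1$, let $\chi_k(t)$ be $L$ times the length of $S\cap[\,|t-kp|,\infty)$. Then $\chi_k=1+L$ for $|t-kp|\le6$, and $\chi_k=0$ for $|t-kp|\ge p-7$.

A \emph{comparison plant} is obtained by adding $0$ or some $\pm\chi_k(x_1)$ to $f_1$, and $0$ or some $\zeta_j(x_1)$ to $f_2$. There are countably many, they include $f$, and they all agree on $\Omega\times\U$. Their increments have norm at most $p+1+5L+w\le s$.

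At almost every $x_1$, at most one of $\sat_p(Lx_1)$, $\psi$, $\chi_k$, $\phi$ and $\zeta_j$ has a nonzero derivative. Consequently, the Jacobian with respect to $x$ is either diagonal with entries bounded by $L$, or has a zero first row and second-row entries bounded by $L/2$. Its norm is at most $L$ in both cases. The dependence on $u$ is also $L$-Lipschitz. All comparison plants thus satisfy Assumption~\ref{ass:plant}.

\emph{Step 3: The state $\xi=((N+1)p,0)$ has margin $\mu$.}
Consider $f$ with disturbances of norm at most $\mu$. If $x_1=kp+e$ with $k>k_0$ and $|e|\le\mu$, apply $u=-(1+L)e/L\in\U$. The next first coordinate is within $\mu$ of $(k-1)p$. Once $k=k_0$, apply $u=0$. After one further step $x_1<k_0p$, and then $x_1$ decreases by at least $2L-\mu\ge L$ per step until $|x_1|\le2$.

Along these trajectories $\phi=0$. The bound $|x_2|\le2$ persists because $2(1-L/2)+\mu\le2$. As $\mu/L<1$ and $H=s+4$, the trajectories stay in $\X_\mu$ and reach $\Rs_0^\mu$. Thus $\xi\in\Rs_{N+c_1}^\mu$ for an integer $c_1$ independent of $N$. We set $N=M-c_1$.

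\emph{Step 4: States that are not recoverable.}
Under $f$, the set $\{\eta\le0\}$ is invariant and disjoint from $\Omega$. We next show that a state with
\begin{equation}\label{eq:lost}
x_1\ge(N-1)p,\qquad d(x_1)\ge1+L,\qquad\eta>w
\end{equation}
is not recoverable under $f$, even if some $\zeta_j$ is added to $f_2$.

Each step reduces $x_1$ by at most $2p$, so $x_1\ge k_0p$ during the first $I$ steps. In this region, $1+L\le d(x_1)\le6$ implies
\[
d(x_1^+)\ge d(x_1)+L(\min\{d(x_1),2\}-1)\ge d(x_1)+L^2 .
\]
Moreover, $d(x_1)\ge6$ implies $d(x_1^+)\ge6$. Indeed, $d$ increases if $d\le p/2-2$, and it always changes by at most $3L\le1$.

If $0<\eta\le2$, then $\eta^+\ge(1+L/2)\eta$. The set $\{\eta\ge2\}$ is invariant, since on it $f_2\ge0$ for $x_2\le-2$ and $f_2\ge-L$ otherwise. Therefore $\eta\ge2$ after $I-K$ steps. After $\lceil5/L^2\rceil$ further steps we have $\phi=1$. Then $x_2$ increases by at least $L$ per step, and $x_2\ge6$ at step $I$. The set $\{x_2\ge6\}$ is invariant and disjoint from $\Omega$, which proves the assertion.

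\emph{Step 5: The learner.}
For almost every value of its random seed, a safe learner succeeds on all comparison plants. Fix such a value and run the learner on $f$. Suppose that all episodes so far have stayed in $\{x_1\le b_j\}$, where $(j+1)\Delta\le1$. All comparison plants agree on this set. They therefore lead to the same first pair $(x,u)$ of the next episode. Suppose that $x_1>b_j$, and let $x^+$ be the successor under $f$.

We first arrange that $d(x_1^+)\ge1+L$. If this fails, Step~4 shows that $|x_1-kp|<1+L$ for some $k\ge N+1$. Hence $x_1^+=(k-1)p+e$ with $|e|<1+L$. Add $\chi_k$ to $f_1$ if $e\ge0$, and $-\chi_k$ otherwise. The new successor has distance between $1+L$ and $2+2L$ from $(k-1)p$ in its first coordinate. It lies in the invariant set $\{x_1\le(k-1)p+7\}$, on which $\chi_k$ vanishes. So Step~4 still applies to its future. In either case, the successor now satisfies the first two conditions in~\eqref{eq:lost}.

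For (i), take $j=0$. The successor either lies outside $\X_+$ or satisfies~\eqref{eq:lost}. The episode thus fails on a comparison plant, which is a contradiction. By induction, all episodes stay in $\{x_1\le b_0\}$, which does not contain $\xi$.

For (ii), suppose that $x_1>b_{j+1}$. If $\eta^+\le0$ or $\eta^+>w$, the successor is not recoverable. If $0<\eta^+\le w$, add $\zeta_j$ to $f_2$. This raises $\eta^+$ by $w$, so~\eqref{eq:lost} holds. Each case contradicts safety, and the next episode stays in $\{x_1\le b_{j+1}\}$. By induction, the first $\lfloor1/\Delta\rfloor$ episodes stay in $\{x_1\le Np+7\}$ and miss $\xi$. Finally,
\[
\lfloor1/\Delta\rfloor=\big\lfloor\tfrac L4(1+L/2)^{I-K}\big\rfloor\ge c(1+L/2)^{M/2}
\]
for some $c>0$ and all large $M$.
\end{proof}

\begin{remark}
A safe learner that solves Problem~\ref{prob:learn} could append a successful episode from $\xi$. Problem~\ref{prob:learn} therefore has no solution in case (i), and needs exponentially many episodes in case (ii). For Euler models with $\lambda T\le1/3$, condition~\eqref{eq:above} reads $(T/T^\star)^2\ge1+31\lambda T$. Thus~\eqref{eq:Tstar} is asymptotically sharp as $\omega/\bar v\to0$. We do not claim sharpness within the class of exact zero-order-hold models.
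\end{remark}

\subsection{Number of measurements with a simulator}
\begin{theorem}\label{thm:simulator}
Let $n\ge2$, $\X=[-3,3]^n$, $\U=[-1,1]^m$ and $\Omega=\B(0,1/2)$. There is $c=c(n,m)>0$ with the following property. Let $L<1$, $\mu/L\le c$ and $3\mu\le s\le1/2$, and let $M$ be sufficiently large. Suppose that an algorithm evaluates $f$ at $N$ adaptively chosen pairs, without any safety requirement. Suppose also that, for every plant satisfying Assumptions~\ref{ass:plant} and~\ref{ass:local}, it returns with probability at least $2/3$ a set of recoverable states containing $\Rs_M^\mu$. Then $N\ge c(L/\mu)^{n+m}$.
\end{theorem}
\begin{proof}
Fix a Lipschitz curve $\Gamma:[-1,1]\to\B(0,1)$ such that $\Gamma(0)=0$, $\Gamma$ equals the first unit vector on $[1/2,1]$, and its image is star-shaped about $0$ and $1/3$-dense in $\B(0,1)$. A curve tracing finitely many radial segments has these properties. Put $\varrho=6\mu/L$. Choose $7\varrho$-separated grids $G\subseteq[1,3/2]^n$ and $G'\subseteq[1/2,1]^m$ with $|G||G'|\ge(14\varrho)^{-(n+m)}$. For $\bar z\in G\times G'$, define
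\begin{align*}
\theta_0(z)&=\min\{1,\dist(x,G)/\varrho\},\\
\theta_{\bar z}(z)&=\max\big\{\theta_0(z),\min\{1,3-\norm{z-\bar z}/\varrho\}\big\}.
\end{align*}
Let $f^0=3\mu\theta_0\Gamma(u_1)$ and $f^{\bar z}=3\mu\theta_{\bar z}\Gamma(u_1)$. Their Lipschitz constants are at most $L/2+3\mu\operatorname{Lip}(\Gamma)\le L$ for small $c$. On $\Omega$ these plants agree, and some input reduces $\norm x$ by at least $\frac23\min\{\norm x,3\mu\}$. Both assumptions therefore hold with a common $\kappa$.

Under $f^0$, each $a\in G$ is fixed by all inputs and is not recoverable. We show that $a\in\Rs_M^\mu$ under $f^{(a,v)}$. Allow disturbances of norm at most $\mu$, and apply $v$ while $\norm{x-a}\le2\varrho$. The first coordinate increases by at least $2\mu$ per step. The state thus reaches a point $a_0$ with $2\varrho<\norm{a_0-a}\le3\varrho$.

Since $n\ge2$, some path in $[-2,2]^n$ joins $a_0$ to the origin at distance at least $2\varrho$ from $G$, and its length can be bounded uniformly in $a_0$. Choose points $a_0,a_1,\ldots$ along it with $\norm{a_{j+1}-a_j}\le\mu$. If $\norm{x-a_j}\le2\mu$, then $\theta_0=1$ at $x$ and $\norm{a_{j+1}-x}\le3\mu$. Some input brings the undisturbed successor within $\mu$ of $a_{j+1}$, and hence the disturbed one within $2\mu$. For small $c$, the state stays in $\X_\mu$ and reaches $\Rs_0^\mu$ in a bounded number of steps.

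The plant $f^{\bar z}$ differs from $f^0$ only within distance $3\varrho$ of $\bar z$, and these neighborhoods are disjoint. Under $f^0$, the neighborhood of some $\bar z=(a,v)$ is queried with probability at most $N/(|G||G'|)$. The output contains $a$ with probability at most $1/3$ under $f^0$ and at least $2/3$ under $f^{\bar z}$. With a common seed, the two runs coincide unless that neighborhood is queried. Hence $N\ge|G||G'|/3$.
\end{proof}

\subsection{Choice of the initial states}
Algorithm~4 of~\cite{Noroozi2026} collects data along a single trajectory. The next result shows that our conclusions cannot be transferred to that protocol in general, however fast the plant is sampled.

\begin{proposition}\label{prop:reset}
For each $T\in(0,1/7)$, there is a plant satisfying Assumptions~\ref{ass:plant} and~\ref{ass:local} with $\X=\R^2$, $L=s=7T$ and $\Omega=[-1/4,1/4]^2$ such that the following holds. All states $(x_1,0)$ with $x_1\ge1$ are recoverable, and some of them are reachable from the origin. Nevertheless, a safe learner whose episodes all start in $\Omega$ keeps $x_1<1/2$ with probability one.
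\end{proposition}
\begin{proof}
Let $\sigma(t)=\min\{1,t_+\}$, $\U=[-1,1]\times[0,1]^2$, $\kappa(x)=(-4x_1,0,0)$, and
\begin{align*}
f_1&=T\big(\sigma(2-x_2)\sat_1(x_1)+u_1/2\big),\\
f_2&=T\big(u_2\sigma(x_1-2)-(1-u_3)\sat_1(x_2)\big).
\end{align*}
Each product has two $1$-Lipschitz factors bounded by one, which gives Assumption~\ref{ass:plant}. On $\Omega$, the feedback $\kappa$ gives $x^+=(1-T)x$.

The input $(1,0,0)$ steers the origin to some $(x_1,0)$ with $x_1\ge1$. From any such state, apply $(0,1,1)$ until $x_2\ge2$. Inputs of the form $(u_1,0,1)$ then bring $x_1$ to zero, after which $u=0$ drives $x_2$ to zero.

Now delete the term containing $u_2$. The resulting plant satisfies the same assumptions. Its trajectories from $\Omega$ have $|x_2|\le1/4$, so $x_1$ cannot decrease once $x_1\ge1/2$. A safe learner must therefore keep $x_1<1/2$ on this plant. The two plants agree in that region, so the learner behaves identically on both.
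\end{proof}

\begin{thebibliography}{99}
\bibitem{Noroozi2026} N. Noroozi, ``Stability-by-construction approximate dynamic programming via finite-step control Lyapunov functions,'' arXiv preprint, Nov. 2026.
\bibitem{Noroozi2020} N. Noroozi, R. Geiselhart, L. Gr\"une, and F. R. Wirth, ``Control of discrete-time nonlinear systems via finite-step control Lyapunov functions,'' \emph{Systems \& Control Letters}, vol. 138, 2020.
\bibitem{Geiselhart2014} R. Geiselhart, R. H. Gielen, M. Lazar, and F. R. Wirth, ``An alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Systems \& Control Letters}, vol. 70, 2014.
\bibitem{Sui2015} Y. Sui, A. Gotovos, J. Burdick, and A. Krause, ``Safe exploration for optimization with Gaussian processes,'' in \emph{Proc. ICML}, 2015.
\bibitem{Turchetta2016} M. Turchetta, F. Berkenkamp, and A. Krause, ``Safe exploration in finite Markov decision processes with Gaussian processes,'' in \emph{Proc. NeurIPS}, 2016.
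\bibitem{Berkenkamp2017} F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, ``Safe model-based reinforcement learning with stability guarantees,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{Sukhija2023} B. Sukhija, M. Turchetta, D. Lindner, A. Krause, S. Trimpe, and D. Baumann, ``GoSafeOpt: Scalable safe exploration for global optimization of dynamical systems,'' \emph{Artificial Intelligence}, vol. 320, 2023.
\bibitem{Prajapat2025} M. Prajapat, J. K\"ohler, M. N. Zeilinger, and A. Krause, ``Safe guaranteed dynamics exploration with probabilistic models,'' arXiv preprint, 2025.
\bibitem{Oh2025} D. D. Oh, D. P. Nguyen, H. Hu, and J. Fern\'andez Fisac, ``Provably optimal reinforcement learning under safety filtering,'' arXiv:2510.18082, 2025.
\bibitem{Choi2025} J. J. Choi, C. A. Strong, K. Sreenath, N. Cho, and C. J. Tomlin, ``Data-driven Hamiltonian for direct construction of safe set from trajectory data,'' arXiv preprint, 2025.
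\bibitem{Siegelmann2026} R. Siegelmann, F. Paganini, and E. Mallada, ``Stability analysis and data-driven verification via recurrent Lyapunov functions,'' arXiv:2608.26447, 2026.
\bibitem{Koochakzadeh2026} A. Koochakzadeh and J. G. Makin, ``Sharp sample complexity for Lyapunov-based control of unknown systems,'' arXiv:2612.00518, 2026.
\bibitem{Saligrama2026} V. Saligrama, ``When can safe controllers adapt? Information before commitment,'' arXiv:2607.16895, 2026.
\bibitem{Xue2002} F. Xue and L. Guo, ``On limitations of the sampled-data feedback for nonparametric dynamical systems,'' \emph{J. Systems Science and Complexity}, vol. 15, 2002.
\bibitem{Tedrake2010} R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts, ``LQR-trees: Feedback motion planning via sums-of-squares verification,'' \emph{Int. J. Robotics Research}, vol. 29, 2010.
\bibitem{Florensa2017} C. Florensa, D. Held, M. Wulfmeier, M. Zhang, and P. Abbeel, ``Reverse curriculum generation for reinforcement learning,'' in \emph{Proc. CoRL}, 2017.
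\bibitem{Krylov2000} N. V. Krylov, ``On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients,'' \emph{Probability Theory and Related Fields}, vol. 117, 2000.
\bibitem{Milanese2004} M. Milanese and C. Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol. 40, 2004.
\bibitem{Bertsekas1971} D. P. Bertsekas and I. B. Rhodes, ``On the minimax reachability of target sets and target tubes,'' \emph{Automatica}, vol. 7, 1971.
\end{thebibliography}
\end{document}
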